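\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ov}{\overline{v}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Sharp Exponent for Diffusion Auctions\\ with Identical Regular Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction, buyers hear of the sale through invitations from their competitors, and the seller does not know the network in advance. For i.i.d.\ valuations with maximum $\ov$ and Myerson reserve price $\tau$, the CWM mechanism of Zhang, Zheng and Zhao loses at most a fraction $\delta=1-\tau/\ov$ of Myerson's revenue. We ask how much of this loss can be removed when the seller knows that the network has at least $k$ buyers. For every bounded regular prior, we give a deterministic truthful mechanism that loses $O(\delta(\delta k)^{-\theta})$, where $\theta\approx0.1848$ is defined by an equation in the Gamma function. Our main result is that this statement fails for every larger exponent, even on trees and even for randomized, Bayesian incentive compatible mechanisms that pay rewards. The priors that show this are regular, with $\delta$ tending to zero as $k$ grows. Over the smaller class of priors with monotone hazard rate, we prove that the worst-case loss is still $\Omega(k^{-0.24})$, against the upper bound $O(k^{-\theta})$.
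\end{abstract}

\section{Introduction}

A seller on a social network knows only her neighbors. To reach anyone else, she must persuade buyers to invite their own competitors. Diffusion auctions, introduced by Li et al.~\cite{li17}, are designed so that bidding truthfully and inviting all neighbors is in every buyer's interest. The cost of this requirement can be measured against Myerson's mechanism~\cite{myerson} run among all buyers in the network.

Zhang, Zheng and Zhao~\cite{zzz} studied two extremes. If the network has exactly $k$ buyers, their $k$-Partial Winner of Myerson's ($k$-PWM) loses nothing, although it may earn nothing on networks of other sizes. If the size is unknown, they show that some loss is necessary. For i.i.d.\ valuations, their Closest Winner of Myerson's (CWM) then loses at most the fraction
\[
\delta=1-\tau/\ov ,
\]
where $\tau$ is Myerson's reserve price and $\ov$ is the largest possible valuation. The bound is tight for CWM on long chains, so a large market does not help CWM. This leaves open whether a large market helps any mechanism, and by how much.

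We study the seller who knows only that there are \emph{at least} $k$ buyers. The answer is governed by the constant
\[
\theta=\frac{\sigma^*}{1+\sigma^*}\approx0.1848,
\qquad\text{where $\sigma^*\in(0,1)$ solves}\qquad
\sigma\,\Gamma\Big(\frac{1-\sigma}{2}\Big)^{2}=\Gamma(1-\sigma).
\]
For i.i.d.\ valuations on a bounded interval, we prove three bounds on the worst loss over networks with at least $k$ buyers.
\begin{itemize}
\item For every regular prior, a deterministic dominant-strategy mechanism without rewards loses at most $\delta\min\{1,108(\delta k)^{-\theta}\}$ (Theorem~\ref{thm:upper}).
\item \textbf{The exponent $\theta$ in this bound cannot be increased.} For every $\theta'>\theta$ there is $\alpha>0$ such that, for $\delta\le\min\{1/3,k^{\alpha-1}\}$, some regular prior forces a loss of $\Omega(\delta\min\{1,(\delta k)^{-\theta'}\})$ (Theorem~\ref{thm:sharp}).
\item Under the monotone hazard rate assumption of~\cite{zzz}, a truncated exponential prior that depends on $k$ forces a loss of $\Omega(k^{-0.24})$ (Theorem~\ref{thm:mhr}).
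\end{itemize}
Both lower bounds hold on trees, and they allow randomization, rewards and Bayesian incentive compatibility. By the first two results, reducing the loss from $\delta$ to $\varepsilon\delta$ for all regular priors takes $\varepsilon^{-1/\theta+o(1)}/\delta$ buyers, as first $\delta\to0$ and then $\varepsilon\to0$. Here $1/\theta\approx5.41$.

The proofs rest on one conflict. A mechanism that excludes a buyer loses her contribution to the revenue. A mechanism that serves her must leave her the same utility in every larger network that she could have concealed, and these obligations add up along a chain of invitations. We determine the exponent of the trade-off between exclusions and obligations. It turns out to be decided by trees with only two branches.

\subsection{Other Related Work}

Li, Hao and Zhao~\cite{li20} characterized incentive compatible diffusion auctions. Bhattacharyya et al.~\cite{referral} optimized revenue within a class of referral auctions. Huang et al.~\cite{huang} added a reserve price to the mechanism of~\cite{li17}. In an analysis that starts from uniform valuations, they obtained the ratio $1-1/d$ for a seller with $d$ neighbors. The seller has $k+1$ neighbors in our hard networks, so Theorem~\ref{thm:mhr} shows that no such guarantee extends to all priors with monotone hazard rate. X.~Zhang et al.~\cite{pdm} gave randomized mechanisms with prior-free guarantees. The limits on revenue in~\cite{sybil,tang} use resistance to false identities or collusion, which we do not require.

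Our mechanism combines the partial potential winners and the priority rule of~\cite{zzz}. That paper also suggests sacrificing some buyers and proposes the term ``reserve structure''. Among our tools, dominator trees~\cite{lt}, Kraft-type inequalities and the tensor power trick are standard. The random trees in Section~\ref{sec:mhr} are Markov branching trees in the sense of Aldous~\cite{aldous}, and we compare their distributions along a marked path in the spirit of~\cite{lpp}.

\section{Preliminaries}

\subsection{The Model}

A seller $s$ has one item. Buyer $i$ has a valuation $v_i$ and a neighbor set $r_i$, and she reports a bid and a subset of $r_i$. A buyer is \emph{valid} if she can be reached from $s$ along reported edges. A mechanism sees only the reports of valid buyers. It gives the item to at most one of them and sets their payments. Utilities are quasi-linear.

A \emph{structure} $r$ is a directed graph on $s$ and $n(r)$ buyers, named by positive integers, in which all buyers are reachable from $s$. A mechanism is incentive compatible (IC) if reporting $(v_i,r_i)$ is a dominant strategy, and individually rational (IR) if doing so never gives negative utility. Our lower bounds need less.

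\begin{definition}
A mechanism, possibly randomized and with negative payments, is \textbf{admissible} if the following holds for every structure, buyer $i$ and valuation $v_i$. When the others are truthful, the truthful report maximizes the expected utility of $i$, and this utility is non-negative. The expectation is over the other valuations and the mechanism's coins.
\end{definition}

Let $V_{-j}$ be the set of buyers reachable by a path that avoids $j$. Buyer $j$ is \emph{critical} for $i$ if $i\notin V_{-j}$. This is the ancestor relation of a tree rooted at $s$, the dominator tree~\cite{lt}, in which the subtree of $j$ has $n(r)-|V_{-j}|$ buyers. The \emph{critical sequence} $c_1,\dots,c_d=i$ lists the critical buyers of $i$ from the top. Its \emph{positions} are $x_j=|V_{-c_j}|$, and we put $x_0=0$. Thus $x_0\le x_1<\dots<x_d$.

An \emph{$i$-cut} of $r$ is a structure obtained by replacing $r_i$ with a subset, possibly $r_i$ itself, and discarding the buyers who become invalid.

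\begin{lemma}\label{lem:cut}
Let $c_1,\dots,c_d$ be a critical sequence, let $j<d$, and let $r'$ be a $c_j$-cut that omits $c_d$. In $r'$, buyer $c_j$ has critical sequence $c_1,\dots,c_j$ with positions $x_1,\dots,x_j$. Moreover, $x_j<n(r')\le x_{j+1}$.
\end{lemma}

\begin{proof}
No edge out of $c_j$ lies on a simple path from $s$ to $c_j$, or on a path from $s$ that avoids some $c_l$ with $l\le j$. This gives the first claim and $n(r')>x_j$. Some path from $c_{j+1}$ to $c_d$ avoids $c_j$, so $r'$ also omits $c_{j+1}$. Hence all its buyers lie in $V_{-c_{j+1}}$.
\end{proof}

\subsection{Myerson's Mechanism and the Loss}

Valuations are drawn independently from a prior $F$ with positive density $f$ on a bounded interval $[\underline v,\ov]\subseteq[0,\infty)$. We assume that $F$ is \emph{regular}: the virtual value $\phi(v)=v-(1-F(v))/f(v)$ is non-decreasing. This holds in particular if the hazard rate $f/(1-F)$ is non-decreasing (MHR). Let $\tau=\inf\{v:\phi(v)\ge0\}$, and call $\delta=1-\tau/\ov$ the \emph{gap} of $F$.

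Myerson's mechanism sells to the highest bidder if her bid is at least $\tau$, at the larger of $\tau$ and the second bid. Let $\OPT_n$ be its expected revenue with $n$ buyers. Then $\OPT_n\le\ov$ and $\OPT_n\to\ov$. We use the following facts, applied to the bids on a fixed structure.

\begin{lemma}[\cite{myerson}]\label{lem:myerson}
We have $\OPT_n=\E[\max\{0,\phi(v_1),\dots,\phi(v_n)\}]$. In an admissible mechanism, a buyer's probability of winning is non-decreasing in her bid, and the expected revenue is at most the expected virtual value of the winner (counted as $0$ if there is none).
\end{lemma}

\begin{definition}
Let $rev^r_M$ be the revenue of $M$ on $r$ under truthful reports. The \textbf{loss} of $M$ with at least $k$ buyers is
\[
\loss_k(M)=\sup_{r:\,n(r)\ge k}\Big(1-\frac{\E[rev_M^r]}{\OPT_{n(r)}}\Big).
\]
\end{definition}

The mechanism may depend on $F$ and $k$. The approximation ratio of~\cite{zzz} is $1-\loss_1(M)$.

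\subsection{The Exponent}

For $0<\sigma<1$, put
\[
\beta=\frac{2}{1+\sigma},\qquad g(y)=(1+y^\beta)^\sigma,\qquad I(\sigma)=\int_0^\infty\big(g(1/x)-1\big)\dd x .
\]
The integral converges because $\beta\sigma<1<\beta$. Integrating by parts and substituting $u=x^{-\beta}$ gives
\[
I(\sigma)=\sigma\int_0^\infty u^{-1/\beta}(1+u)^{\sigma-1}\dd u
=\sigma\int_0^1\big(t(1-t)\big)^{-(1+\sigma)/2}\dd t
=\frac{\sigma\,\Gamma(\frac{1-\sigma}2)^2}{\Gamma(1-\sigma)} .
\]
So $I$ increases continuously and strictly from $0$ to $\infty$. The unique solution of $I(\sigma)=1$ is $\sigma^*\approx0.2267$, and $\theta=\sigma^*/(1+\sigma^*)$.

\begin{lemma}\label{lem:sum}
For $\sigma=\sigma^*$ and every integer $b\ge1$, we have $\sum_{a\ge1}(g(b/a)-1)\le b-\sigma g(b)$.
\end{lemma}

\begin{proof}
The function $a\mapsto g(b/a)-1$ is decreasing and has integral $b$ over $(0,\infty)$. Bounding the terms with $a\ge2$ by the integral over $(1,\infty)$ shows that the sum is at most $b-\int_0^1(g(b/a)-g(b))\dd a$. For $a\le1\le b$,
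\[
\frac{1+b^\beta a^{-\beta}}{1+b^\beta}\ge\frac{1+a^{-\beta}}2\ge a^{-\beta/2},
\]
so $g(b/a)\ge a^{-\theta}g(b)$. Finally, $\int_0^1(a^{-\theta}-1)\dd a=\sigma$.
\end{proof}

\section{Improving CWM with Reserve Structures}

In this section we prove the upper bound. We first describe a class of truthful mechanisms and then choose one of its members. Throughout the section, $\sigma=\sigma^*$.

\subsection{The Mechanism}

We say that one buyer \emph{beats} another if her bid is higher, with ties broken by name.

\begin{definition}
A \textbf{reserve structure} specifies, for every structure $r$, which buyers are \textbf{eligible} in $r$. Given the reports, a valid buyer $i$ is a \textbf{claimant} if she bids at least $\tau$ and, in some $i$-cut of the reported structure, she is eligible and beats all other buyers. Her \textbf{price} $P_i$ is the minimum, over the $i$-cuts in which she is eligible, of the maximum of $\tau$ and the other bids in the cut. If there is no such cut, $P_i=\infty$.
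\end{definition}

A claimant $i$ beats everyone in $V_{-i}$. Two buyers cannot beat each other, so of any two claimants one is critical for the other. This is the argument of~\cite{zzz} for potential winners, and it makes the following rule well defined.

\begin{framed}
\noindent\textbf{CWM with a Reserve Structure (CWM-RS)}

\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Input:} the reports of the valid buyers.
\begin{enumerate}
\item If there is no claimant, keep the item and charge nothing.
\item Otherwise, give the item to the claimant $i$ who is critical for all claimants. She pays $P_i$, and the others pay nothing.
\end{enumerate}
\noindent\textsc{Output:} the winner, if any, and her payment.
\end{framed}

If all buyers are always eligible, this is CWM. If they are eligible exactly when $n(r)=k$, it is $k$-PWM.

\begin{theorem}\label{thm:ic}
CWM-RS is IC and IR for every reserve structure.
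\end{theorem}

\begin{proof}
Fix a valid buyer $i$ and the other reports. Call $i$ \emph{blocked} if some $j\ne i$ is a claimant through a $j$-cut that omits $i$. This does not depend on the report of $i$. Such a $j$ is critical for $i$, so a blocked buyer gets utility $0$ from every report.

Suppose that $i$ is not blocked and is a claimant. Every $j\neq i$ who is critical for $i$ lies in $V_{-i}$ and is beaten by $i$. So $j$ could be a claimant only through a cut that omits $i$, which is excluded. Hence an unblocked buyer wins exactly when she is a claimant. This happens if her bid exceeds $P_i$, and only if it is at least $P_i$. The price does not depend on her bid, and it cannot fall when she invites fewer neighbors. Truthful reporting therefore gives her $\max\{0,v_i-P_i\}$, and no other report gives more.
\end{proof}

\subsection{Choosing the Eligible Buyers}

Say that $i$ \emph{threatens} $w$ if $i$ is eligible in some $i$-cut that omits $w$. We want few ineligible buyers and few threats to any one buyer.

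\begin{definition}
Let $n=n(r)$, and let the critical sequence of $i$ have positions $x_1,\dots,x_d$. The \textbf{score} of $i$ is
\[
S(r,i)=g(n-x_d-1)\prod_{j=1}^d g\Big(\frac{x_j-x_{j-1}}{n-x_j}\Big).
\]
Given an integer $1\le h\le k/2$, declare $i$ eligible in $r$ if $n\ge k$, $x_d\ge h$ and $S(r,i)>(hn/k)^\sigma$.
\end{definition}

Intuitively, a buyer has a low score if she is near the end of a long path with little branching. Many buyers on one chain could put themselves in that position by withholding invitations, so we exclude it.

\begin{lemma}\label{lem:few}
If $n=n(r)\ge k$, at most $2hn/k$ buyers are ineligible in $r$.
\end{lemma}

\begin{proof}
Buyers with $|V_{-i}|<h$ have subtrees of size greater than $n/2$. These subtrees are nested and have distinct sizes, so there are at most $h\le hn/k$ such buyers.

Now walk down the dominator tree from $s$ at random. The $m$ buyers in the current subtree split into parts: one for each child's subtree, and a singleton for the current node unless it is $s$. Choose a part of size $a$ with probability proportional to $a^\beta$, and stop if it is the current node's singleton. Since $\beta\ge1$, a part of size $a$ has probability at least
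\[
\frac{a^\beta}{a^\beta+(m-a)^\beta}=g\Big(\frac{m-a}a\Big)^{-1/\sigma}.
\]
The walk therefore stops at $i$ with probability at least $S(r,i)^{-1/\sigma}$. Hence at most $hn/k$ buyers have $S(r,i)\le(hn/k)^\sigma$.
\end{proof}

\begin{lemma}\label{lem:threat}
For every structure and every buyer $w$,
\[
\sum_{i\text{ threatens }w}\frac1{|V_{-i}|+1}\le52\,h^{-\sigma}.
\]
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_d=w$ be the critical sequence of $w$. For $0\le j\le d$ and integers $z>x_j$, define
\[
W_j(z)=\max\{z,k\}^{-1-\sigma}\prod_{l=1}^j g\Big(\frac{x_l-x_{l-1}}{z-x_l}\Big),
\qquad \Psi_j=\sum_{z>x_j}W_j(z).
\]
Each $W_j$ is non-increasing, and $\Psi_0\le(1+1/\sigma)k^{-\sigma}$. Fix $j<d$, and write $b=x_{j+1}-x_j$ and $W(u)=W_j(x_j+u)$. If $b=0$, then $j=0$ and $\Psi_1=\Psi_0$. Otherwise, for each integer $1\le m\le b$, Lemma~\ref{lem:sum} gives
\begin{align}
\Psi_j-\Psi_{j+1}
&=\sum_{u=1}^bW(u)-\sum_{a\ge1}W(b+a)\big(g(b/a)-1\big)\notag\\
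&\ge mW(m)+(b-m)W(b)-W(b)\big(b-\sigma g(b)\big)\notag\\
&=m\big(W(m)-W(b)\big)+\sigma g(b)W(b)\notag\\
&\ge\sigma g(m-1)W(m).\label{eq:potential}
\end{align}
The last step uses $g(m-1)\le m^{\beta\sigma}\le m$ and $g(m-1)\le g(b)$. In particular, $\Psi_j$ is non-increasing in $j$.

Only the buyers $c_j$ with $j<d$ can threaten $w$. For each who does, fix a cut that witnesses the threat, and let $n_j\ge k$ be its size. By Lemma~\ref{lem:cut}, $m=n_j-x_j$ lies in $[1,b]$, and $g(m-1)W(m)$ equals $n_j^{-1-\sigma}$ times her score in the cut. By eligibility this exceeds $(h/k)^\sigma/n_j$. Summing~\eqref{eq:potential} over these $j$ yields
\[
\sum_j\frac1{n_j}\le\frac{1+\sigma}{\sigma^2}\,h^{-\sigma}\le25\,h^{-\sigma}.
\]
The indices with $n_j\le2x_j$ thus contribute at most $50h^{-\sigma}$ to the sum in the lemma. Every other threatening index has $x_{j+1}\ge n_j>2x_j$ and $x_j\ge h$. The positions of these indices at least double, so they contribute at most $2/h\le2h^{-\sigma}$.
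\end{proof}

\begin{theorem}\label{thm:upper}
For every regular prior with gap $\delta$ and every $k\ge1$, there is a deterministic IC and IR mechanism $M$ with non-negative payments such that
\[
\loss_k(M)\le\delta\min\{1,\,108(\delta k)^{-\theta}\}.
\]
\end{theorem}

\begin{proof}
If the highest bidder is eligible and bids at least $\tau$, she is a claimant. CWM-RS then sells at a price of at least $\tau$, which is at least $1-\delta$ times Myerson's price. So CWM has loss at most $\delta$, and we may assume $108(\delta k)^{-\theta}<1$. Take $h=\lceil(\delta k)^{1-\theta}\rceil$. Then
\[
2h/k\le4\delta(\delta k)^{-\theta}<1,\qquad h^{-\sigma}\le(\delta k)^{-\theta}.
\]

Fix a structure with $n\ge k$ buyers. Let $w$ and $w'$ have the highest and second highest valuations, and consider three events.
\begin{enumerate}
\item[(a)] Buyer $w$ is ineligible. By Lemma~\ref{lem:few}, this has probability at most $2h/k$.
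\item[(b)] Some buyer $i$ threatens $w$ and beats everyone in $V_{-i}$. Given $w$, a buyer $i$ who threatens her has $w\notin V_{-i}\cup\{i\}$, so $i$ beats everyone in $V_{-i}$ with probability $1/(|V_{-i}|+1)$. By Lemma~\ref{lem:threat}, the event has probability at most $52h^{-\sigma}$.
\item[(c)] Buyer $w$ threatens $w'$. Given $w'$, a buyer $i$ who threatens her equals $w$ with probability $1/(n-1)\le1/(|V_{-i}|+1)$. The event again has probability at most $52h^{-\sigma}$.
\end{enumerate}
If none of them occurs and $v_w\ge\tau$, then $w$ is the only claimant and pays Myerson's price. If (a) does not occur, at most a fraction $\delta$ of Myerson's revenue is lost. The three events depend only on the ranking of the buyers. Myerson's revenue depends only on the sorted valuations, which are independent of the ranking. The loss is therefore at most $2h/k+104\,\delta h^{-\sigma}\le108\,\delta(\delta k)^{-\theta}$.
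\end{proof}

\section{Impossibility of Further Improvement}

We now turn to all admissible mechanisms. We reduce the problem to a question about trees, show how to amplify a finite example, and then give two examples.

\subsection{From Auctions to Trees}

Trees in this section are rooted and ordered, and their nodes may carry tags. The order and the tags are bookkeeping and are not shown to the mechanism. A \emph{marked tree} $(T,i)$ is a tree with a distinguished leaf $i$. For each node $j$ on the path from the root to $i$, including both ends, deleting the proper descendants of $j$ and marking $j$ gives a \emph{prefix} of $(T,i)$.

\begin{definition}
A triple $(n,B,D)$ of positive numbers is \textbf{unavoidable} if, for every set $K$ of marked trees, at least one of the following holds:
\begin{enumerate}
\item[(i)] some tree $T$ with at most $n$ nodes has at least $B$ leaves $i$ with $(T,i)\notin K$;
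\item[(ii)] some marked tree with at most $n$ nodes has at least $D$ prefixes in $K$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:path}
The triple $(n,1,n)$ is unavoidable. Either $K$ misses one of the marked paths with at most $n$ nodes, or it contains all $n$ prefixes of the longest one.
\end{example}

Intuitively, $K$ records which leaves are served. In case (i) many buyers are excluded, and in case (ii) many buyers on one chain must be left a positive utility.

\begin{lemma}\label{lem:reduction}
Let $k\ge8$ and let $(k,B,D)$ be unavoidable. For a regular prior $F$, put $z_j=F^{-1}(1-j/k)$. Let $\Delta>0$ satisfy $\phi(v)\ge\max\{0,\phi(v')\}+\Delta$ whenever $v\ge z_3$ and $v'<z_4$. Then every admissible mechanism $M$ has
\[
\loss_k(M)\ge\frac{2^{-18}}{k\,\ov}\min\{B\Delta,\;D(z_1-z_2)\}.
\]
The loss occurs on a tree in which the seller has $k+1$ neighbors.
\end{lemma}

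\begin{proof}
Put $p=2^{-16}$, so that $(1-4/k)^{2k}\ge p$. Fix $n_0$ such that $\OPT_n\ge\ov-pD(z_1-z_2)/(4k)$ for all $n\ge n_0$. For a tree $T$ with edges directed away from the root, let $r(T)$ be the structure in which the seller's neighbors are the root of $T$ and $k$ further buyers without neighbors.

We name the buyers by a uniformly random injection into $\{1,\dots,2k+n_0\}$ and include this choice in all expectations. A restriction of a uniform injection is uniform, so this is consistent with taking cuts. A lower bound on the average loss holds for at least one naming.

Let $K$ consist of the marked trees $(T,i)$ with at most $k$ nodes for which $i$ wins in $r(T)$ with probability at least $p/2$ when she bids $z_2$.

Suppose that (i) holds for $T$. For each of the leaves $i$ in (i), let $E_i$ be the event that $v_i\in[z_3,z_2]$ and all other valuations in $r(T)$ are below $z_4$. These events are disjoint, and $\Pr(E_i)\ge p/k$. By the monotonicity in Lemma~\ref{lem:myerson}, the probability that $v_i\in[z_3,z_2]$ and $i$ wins is at most $p/(2k)$. So, with probability at least $p/(2k)$, the event $E_i$ occurs and $i$ does not win. The winner's virtual value then falls short of $\max\{0,\max_j\phi(v_j)\}$ by at least $\Delta$. This shortfall is never negative, so by Lemma~\ref{lem:myerson} the revenue is at least $pB\Delta/(2k)$ below Myerson's.

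Suppose that (ii) holds for $(T,i)$. In $r(T)$, give $i$ a further $n_0$ children. Consider a buyer $j$ whose prefix $(T_j,j)$ is in $K$. If she invites nobody and bids $z_2$, the mechanism sees $r(T_j)$. There she wins with probability at least $p/2$, and a buyer with valuation $z_2$ has non-negative expected utility. Hence, when $v_j\ge z_1$, this deviation gives her at least $(z_1-z_2)p/2$, and so does truthful reporting. We have $\Pr(v_j\ge z_1)=1/k$, and all buyers have non-negative expected utility at all valuations. The total expected utility is therefore at least $pD(z_1-z_2)/(2k)$. Revenue plus total utility is at most $\ov$, so the revenue is at least $pD(z_1-z_2)/(4k)$ below Myerson's.

In both cases the structure has at least $k$ buyers. Dividing by $\OPT_n\le\ov$ completes the proof.
\end{proof}

\subsection{Amplifying a Finite Example}

\begin{definition}
A \textbf{gadget} of size $n$ consists of three finitely supported distributions: $\mu$ on trees, and $\rho$ and $\lambda$ on marked trees, all with at most $n$ nodes. Let $\nu(T,i)$ be the probability that $(T,i)$ is a prefix of a sample from $\rho$. We require $\mu(T)>0$ and $\nu(T,i)>0$ on the support of $\lambda$. For $(T,i)\sim\lambda$, define
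\[
X=\ln\frac{\mu(T)}{\lambda(T,i)},\qquad Y=\ln\frac{\nu(T,i)}{\lambda(T,i)}.
\]
\end{definition}

We use $\mu$ to find a tree for case (i), $\rho$ to find one for case (ii), and $\lambda$ to compare the two. A marked tree of the gadget has at most $n$ prefixes, so $\sum\nu\le n$, and Jensen's inequality gives $\E Y\le\ln n$.

\begin{lemma}\label{lem:power}
Suppose that a gadget of size $n$ has $\E X>\ln B$ and $\E Y>\ln D$. Then there is $c>0$ such that $(\ell n^m,\,cB^m,\,c\ell D^m)$ is unavoidable for all integers $m\ge0$ and $\ell\ge1$.
\end{lemma}

\begin{proof}
We first define the product of two gadgets, indexed by $1$ and $2$. To sample from its $\mu$, draw a skeleton $T\sim\mu_1$ and replace its nodes by independent blocks. A leaf becomes a sample from $\mu_2$. Any other node becomes a sample from $\rho_2$, and the blocks of its children are attached, in order, to the marked leaf of that sample. To sample from the product's $\rho$, draw the skeleton from $\rho_1$ and do the same, except that its marked leaf becomes a sample from $\rho_2$, whose mark is kept. Define the product's $\lambda$ in the same way, with the skeleton from $\lambda_1$ and the marked block from $\lambda_2$. We record the division into blocks, and the old tags, in the tags. The size of the product is the product of the sizes.

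Consider a marked tree in the support of the product's $\lambda$. Let $(T,i)$ be its skeleton, let $(t,j)$ be the block at $i$, and let $P$ be the product of the probabilities of the other blocks. Its three weights are
\[
\lambda=P\lambda_1(T,i)\lambda_2(t,j),\qquad
\mu=P\mu_1(T)\mu_2(t),\qquad
\nu=P\nu_1(T,i)\nu_2(t,j).
\]
For the last identity, note that this marked tree is a prefix of a sample exactly when $(T,i)$ is a prefix of the sample's skeleton, the other blocks of $T$ agree, and $(t,j)$ is a prefix of the block at $i$. That block has law $\rho_2$. Every other node of $T$ is a leaf of $T$ exactly when it is an unmarked leaf of the sample's skeleton, so its block has the same law in both. It follows that $(X,Y)$ for the product is the sum of independent copies of $(X_1,Y_1)$ and $(X_2,Y_2)$.

The \emph{path gadget} of size $\ell$ has $\rho$ concentrated on the path with $\ell$ nodes, and $\mu$ and $\lambda$ uniform on its prefixes. It has $X=0$ and $Y=\ln\ell$. Take its product with $m$ copies of the given gadget. There is a constant $c>0$, independent of $m$ and $\ell$, such that the set
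\[
G=\{(T,i):\ \mu(T)\ge4cB^m\lambda(T,i)\ \text{ and }\ \nu(T,i)\ge4c\ell D^m\lambda(T,i)\}
\]
has $\lambda(G)\ge1/2$. For large $m$ this is the weak law of large numbers. For the finitely many other $m$ it holds because the summands are bounded.

Let $K$ be any set of marked trees. If $\lambda(G\setminus K)\ge1/4$, then $\sum_{(T,i)\notin K}\mu(T)\ge cB^m$. The sum is the expected number of leaves outside $K$ in a sample from $\mu$, so (i) holds. Otherwise $\lambda(G\cap K)\ge1/4$, and $\sum_{(T,i)\in K}\nu(T,i)\ge c\ell D^m$. This is the expected number of prefixes in $K$ of a sample from $\rho$, so (ii) holds.
\end{proof}

\subsection{The Exponent Is Sharp}

A \emph{fork} is a root with two non-empty paths attached, called its arms. Either arm may have been shortened by a buyer who withheld her invitation. This ambiguity leads to the same integral $I(\sigma)$ as in the upper bound.

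\begin{lemma}\label{lem:fork}
For every $\sigma\in(\sigma^*,1)$, there is a gadget of some size $n$ with $\E Y+\sigma\E X>\ln n$.
\end{lemma}

\begin{proof}
Let $L$ be a large integer, let $n=2L+1$, and let $\xi(b)=\xi(1)b^{-2}$ be a probability distribution on $\{1,\dots,L\}$. Note that $\xi(1)\ge1/2$. To sample from $\rho$, draw $b\sim\xi$ and form the fork with arms of $b$ and $2L-b$ nodes, in random order. Mark the end of the latter arm. A fork with a marked arm of length $a$ and another arm of length $b$ then has $\nu=\xi(b)/2$ if $b\le L$ and $a+b\le2L$, and $\nu=0$ otherwise.

Put $p=1/(1+\sigma)$. For a fork $T$, let $\|T\|=(\sum_i\nu(T,i)^p)^{1/p}$, summing over its two leaves, and let $Q=\sum_T\|T\|$, summing over all forks. On forks with $\|T\|>0$, define
\[
\mu(T)=\frac{\|T\|}Q,\qquad\lambda(T,i)=\mu(T)\Big(\frac{\nu(T,i)}{\|T\|}\Big)^p.
\]
Then $X=p\ln(\|T\|/\nu)$ and $Y=\ln Q-(1-p)\ln(\|T\|/\nu)$. As $\sigma p=1-p$, we have $Y+\sigma X=\ln Q$. It remains to show that $Q>n$.

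We have $\|T\|=\sum_i\nu(T,i)\,(\|T\|/\nu(T,i))^{1-p}$, summing over the leaves with $\nu>0$. For a marked arm of length $a$ and another arm of length $b$, the second factor is $(1+(\xi(a)/\xi(b))^p)^\sigma=g(b/a)$ if $a\le L$, and $1$ otherwise. Hence
\[
Q-2L=\sum_{b=1}^L\xi(b)\Big[\sum_{a=1}^L\big(g(b/a)-1\big)-b\Big]
\ge\xi(1)\sum_{b=1}^L\frac1b\Big[\int_{1/b}^{L/b}\big(g(1/x)-1\big)\dd x-1\Big].
\]
Since $I(\sigma)>1$, there are $\eta>0$ and $A>1$, independent of $L$, such that the last bracket is at least $\eta$ whenever $A\le b\le L/A$. For the other $b$ it is at least $-1$. Thus $Q-2L\ge\xi(1)(\eta\ln L-O(1))$, which exceeds $1$ for large $L$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\theta'>\theta$ there are $c,\alpha>0$ with the following property. For all $k\ge8$ and $0<\delta\le\min\{1/3,k^{\alpha-1}\}$, there is a regular prior on $[0,1]$ with gap $\delta$ for which every admissible mechanism $M$ has
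\[
\loss_k(M)\ge c\,\delta\min\{1,(\delta k)^{-\theta'}\},
\]
even on trees. Consequently, Theorem~\ref{thm:upper} fails for every exponent larger than $\theta$, whatever constant replaces $108$.
\end{theorem}

\begin{proof}
Define the prior by its upper quantiles $v(q)=F^{-1}(1-q)$:
\[
v(q)=1-\frac{\delta kq}4\quad\Big(q\le\frac4k\Big),\qquad
v(q)=\frac{4(1-\delta)}{k-4}\cdot\frac{1-q}q\quad\Big(q>\frac4k\Big).
\]
This function decreases continuously from $1$ to $0$. The virtual value is the derivative of $qv(q)$. It equals $1-\delta kq/2>0$ on the first piece and a negative constant on the second. So $F$ is regular and $\tau=1-\delta$. In Lemma~\ref{lem:reduction} we have $z_1-z_2=\delta/4$, and we may take $\Delta=1/2$.

We may assume $\theta'<1/2$. Let $\sigma=\theta'/(1-\theta')\in(\sigma^*,1)$, and take the gadget of Lemma~\ref{lem:fork}. Choose $B<e^{\E X}$ and $D<e^{\E Y}$ with $DB^\sigma\ge n$. Since $D<n$, we have $B>1$. Set
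\[
\alpha=\frac{\ln B}{\ln n},\qquad\kappa=\max\{1,\delta k\},\qquad
m=\Big\lfloor\frac{(1-\theta')\ln\kappa}{\ln B}\Big\rfloor,\qquad\ell=\Big\lfloor\frac k{n^m}\Big\rfloor .
\]
As $\kappa\le k^\alpha$, we have $n^m\le\kappa^{1/\alpha}\le k$, so $\ell\ge1$ and $\ell\ge k/(2n^m)$. By Lemma~\ref{lem:power}, $(k,c'B^m,c'\ell D^m)$ is unavoidable for a constant $c'>0$. Moreover,
\[
\frac{B^m}k\ge\frac{\kappa^{1-\theta'}}{Bk}\ge\frac{\delta\kappa^{-\theta'}}B,
\qquad
\frac{\ell D^m}k\ge\frac12\Big(\frac Dn\Big)^m\ge\frac12B^{-\sigma m}\ge\frac12\kappa^{-\theta'}.
\]
Lemma~\ref{lem:reduction} now gives $\loss_k(M)\ge c\,\delta\kappa^{-\theta'}$.

For the last claim, choose $\theta'$ strictly between $\theta$ and the proposed exponent, and let $k\to\infty$ with $\delta=(\ln k)/k$.
\end{proof}

The same prior with $k=8$, together with Example~\ref{ex:path} and Lemma~\ref{lem:reduction}, gives $\loss_1(M)\ge\loss_8(M)=\Omega(\delta)$ for all $\delta\le1/3$. So without a promise on the size of the market, CWM's loss of $\delta$ is optimal over regular priors up to a constant factor.

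\subsection{Monotone Hazard Rates}\label{sec:mhr}

The prior above is not MHR. It makes exclusion much more costly than an obligation, so a small $B$ suffices. For an exponential prior the two costs are comparable, and we need $B$ and $D$ to be large together. We achieve this by forking at every scale.

\begin{lemma}\label{lem:recursive}
There is $c>0$ such that $(k,ck^{0.7605},ck^{0.7605})$ is unavoidable for all $k\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:power} with $\ell=1$, it suffices to find a gadget of some size $n\ge2$ with $\E X,\E Y>0.7605\ln n$.

\emph{(1) The gadget.} Let $\xi(b)=\xi(1)b^{-9/5}$ be a probability distribution on the positive integers, and let $\omega(y)=(1+y)^{1/5}\max\{1,y\}^{4/15}$. For $m\ge2$ and $1\le b<m$, write $a=m-b$ and $y=b/a$. Define
\[
P_m(b)=\xi(b)\,\omega(y)/Z_m,
\]
where $Z_m$ makes $P_m$ a probability distribution. Since $\omega(1/y)=y^{-7/15}\omega(y)$, we have $P_m(a)/P_m(b)=y^{4/3}$.

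We define distributions $\lambda_m$ on marked full binary trees with $m$ leaves recursively, and obtain $\mu_m$ by forgetting the mark. For $m=1$ the tree is a single node. For $m\ge2$, draw $b\sim P_m$ and attach to a new root, in random order, independent samples from $\mu_b$ and $\lambda_a$.

Fix a large integer $L$, and let $n=2L$. Let $\lambda$ and $\mu$ be the averages of $\lambda_m$ and $\mu_m$ over $1\le m\le L$. To sample from $\rho$, start with one marked node and repeat the following step. Draw $b\sim\xi$, and stop if adding $b$ leaves would give more than $L$. Otherwise attach to the marked leaf, in random order, a sample from $\mu_b$ and a new leaf, and move the mark to the new leaf.

\emph{(2) Two recursions.} Suppose the root of $T$ has subtrees $T_1$ and $T_2$, in either order, with $a$ and $b$ leaves, and that $i\in T_1$. For $m=a+b\le L$,
\begin{align*}
\lambda_m(T,i)&=\tfrac12P_m(b)\,\mu_b(T_2)\,\lambda_a(T_1,i),\\
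\mu_m(T)&=\tfrac12\big(P_m(b)+P_m(a)\big)\,\mu_b(T_2)\,\mu_a(T_1),\\
\nu(T,i)&=\tfrac12\xi(b)\,\mu_b(T_2)\,\nu(T_1,i).
\end{align*}
Let $e_m$ and $d_m$ be the expectations of $\ln(\mu_m/\lambda_m)$ and $\ln(\nu/\lambda_m)$ under $\lambda_m$. They do not depend on $L\ge m$, and $e_1=d_1=0$. Writing $\E_m$ for expectation over $b\sim P_m$, we get
\begin{equation}\label{eq:rec}
e_m=\E_m\big[\ln(1+y^{4/3})+e_a\big],\qquad
d_m=\E_m\big[\ln(Z_m/\omega(y))+d_a\big].
\end{equation}

\emph{(3) The increments.} Put $\varepsilon_m=\xi(1)m^{-4/5}$. Let $\chi$ be continuous on $(0,\infty)$, with $\chi(y)=O(y)$ at $0$ and $\chi(y)=O(\sqrt y)$ at infinity. As $m\to\infty$,
\begin{equation}\label{eq:riemann}
\sum_{b<m}\xi(b)\chi(y)=\varepsilon_m\Big(\int_0^\infty y^{-9/5}(1+y)^{-1/5}\chi(y)\dd y+o(1)\Big).
\end{equation}
Indeed, after division by $\varepsilon_m$ the left side is a Riemann sum in $u=b/m$ for $u^{-9/5}\chi(u/(1-u))$. This function is $O(u^{-4/5}(1-u)^{-1/2})$, so the sums converge to its integral.

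Let $\psi(y)=y^{-9/5}\max\{1,y\}^{4/15}$, and put
\[
J=\int_0^\infty\psi(y)\ln(1+y)\dd y,\qquad H=\int_0^\infty\psi(y)\ln(1+y^{4/3})\dd y .
\]
We have $\sum_{b\ge m}\xi(b)=\varepsilon_m(5/4+o(1))$, as well as
\[
\int_0^\infty y^{-9/5}\big(1-(1+y)^{-1/5}\big)\dd y=\frac54,\qquad
\int_0^\infty\big(\psi(y)-y^{-9/5}\big)\dd y=\frac58 .
\]
The first integrand has antiderivative $\frac54((1+1/y)^{4/5}-y^{-4/5})$. Applying~\eqref{eq:riemann} to $\chi=\omega-1$ therefore gives $Z_m=1+\varepsilon_m(5/8+o(1))$. Also, $\int_0^\infty\psi\ln\omega=J/5+15/16$. Three more applications of~\eqref{eq:riemann} now give
\begin{equation}\label{eq:drift}
\begin{aligned}
\E_m\ln(m/a)&=\varepsilon_m\big(J+o(1)\big),\\
\E_m\ln(1+y^{4/3})&=\varepsilon_m\big(H+o(1)\big),\\
\E_m\ln(Z_m/\omega(y))&=-\varepsilon_m\big(J/5+5/16+o(1)\big).
\end{aligned}
\end{equation}

\emph{(4) The constants.} For $t>-1$, let
\[
A(t)=\int_0^1y^{t-1}\ln(1+y)\dd y=\sum_{j\ge1}\frac{(-1)^{j+1}}{j(j+t)} .
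\]
Splitting the integrals at $y=1$ gives
\[
J=A(-\tfrac45)+A(\tfrac8{15})+\tfrac{225}{64},\qquad
H=\tfrac34\big(A(-\tfrac35)+A(\tfrac25)\big)+\tfrac{75}{16}.
\]
The series alternate with decreasing terms. At most four terms of each show that
\[
4.58<A(-\tfrac45)<4.735,\quad 0<A(\tfrac8{15})<0.55,\quad A(-\tfrac35)>2.208,\quad A(\tfrac25)>0.505 .
\]
Hence $8.09<J<8.81$ and $H>6.72$. It follows that $H>0.761J$ and $J/5+5/16<0.239J$.

By~\eqref{eq:drift}, for all large $m$ the expected increments in~\eqref{eq:rec} are at least $0.761\,\E_m\ln(m/a)$ and $-0.239\,\E_m\ln(m/a)$, respectively. Induction gives $e_m\ge0.761\ln m-C$ and $d_m\ge-0.239\ln m-C$, where the constant $C$ covers the small $m$. Finally,
\[
\E X=\frac1L\sum_{m\le L}e_m,\qquad\E Y=\ln L+\frac1L\sum_{m\le L}d_m .
\]
Both are at least $0.761\ln L-O(1)$, which exceeds $0.7605\ln(2L)$ for large $L$.
\end{proof}

\begin{theorem}\label{thm:mhr}
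There is an absolute constant $c>0$ with the following property. Let $k\ge12$, and let $F$ be the exponential distribution of rate $1$ conditioned on $[0,\ln(k+1)]$. Then $F$ is MHR, and every admissible mechanism $M$ has $\loss_k(M)\ge c\,k^{-0.24}$, even on trees in which the seller has $k+1$ neighbors.
\end{theorem}

\begin{proof}
The hazard rate $1/(1-e^{v}/(k+1))$ is increasing. We have $z_j=\ln\frac{k+1}{j+1}$ and $\phi(z_j)=z_j-\frac j{j+1}$. Thus $z_1-z_2=\ln(3/2)$ and $\phi(z_4)>0$, and we may take $\Delta=\ln(5/4)$. Lemmas~\ref{lem:reduction} and~\ref{lem:recursive} give $\loss_k(M)=\Omega(k^{-0.2395}/\ln(k+1))$, which is $\Omega(k^{-0.24})$.
\end{proof}

\section{Discussion and Future Work}

Over regular priors, a bound of the form $\delta(\delta k)^{-\theta}$ is attained by CWM with a suitable rule for excluding buyers. Randomization, rewards and Bayesian incentives do not improve its exponent. The matching examples need $\delta$ to shrink with $k$, and we have not determined the best exponent for a bound in $k$ alone. For both regular and MHR priors, Theorems~\ref{thm:upper} and~\ref{thm:mhr} place that exponent between $0.184$ and $0.24$. By Lemma~\ref{lem:power}, a single better finite gadget would narrow this interval.

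We have not optimized the constants. Like $k$-PWM, our mechanism may earn nothing with fewer than $k$ buyers, and its definition ranges over subsets of a buyer's neighbors. It would be useful to know whether the same exponent can be attained in polynomial time on general networks, and what replaces it when the priors are not identical.

\end{document}
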